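# Worst-Case Elicitation by Blind Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a principal secure her full-commitment payoff in *every* equilibrium of a communication game? I show that she can come arbitrarily close, in finite-state games whose payoffs satisfy a generic linear-independence condition. She needs a private signal whose distribution differs between any two states, by however little. She follows her optimal rule with probability close to one. Otherwise she picks a rule from a fixed finite menu without reading the agent's report. Truth-telling is then the agent's only equilibrium strategy. No equilibrium is discarded, and the menu depends on neither the prior nor the signal. In contrast, when the agent's payoff is state-independent, a finite mechanism that is fully automated, or that lets the principal read the report first, guarantees no more than silence. Under a similar independence condition the result extends to many agents with correlated types and interdependent values. For each rule and tolerance, one finite mechanism implements the rule under every full-support information structure in which finite mechanisms tailored to that structure could virtually implement it.

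## 1 Introduction

Can occasional human discretion make an automated rule impossible to game? The revelation principle tells a principal which rule is best, but it promises only one equilibrium in which the rule works. If the agent's payoff is state-independent, an incentive-compatible rule leaves him indifferent among all reports, and he may as well say nothing.

Iakovlev (2026) proposes to judge mechanisms by their worst equilibrium and to improve it through partial commitment. With probability $\chi$ an algorithm decides, and otherwise a human best-responds to the report. Two gaps remain. His mechanisms always have a pooling equilibrium, which he excludes by assumption. And even after this exclusion, his worst-case optimal mechanism elicits only a yes-no report, so it generally falls short of the full-commitment payoff $\overline V$.

I close both gaps by making two changes to the model. First, the principal can restrict her own discretion: when she intervenes, she chooses from a fixed menu of rules and does not see the report. I call this *blind review*. Second, she has a private signal, which may be arbitrarily weak and whose distribution is unknown when the mechanism is designed. With a state-independent agent, neither change suffices alone.

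Suppose payoffs satisfy a generic linear-independence condition and the signal distinguishes every pair of states. Theorem 1 gives a mechanism with three properties:

- **Communication is complete.** The agent reports the state, and truth-telling is his only equilibrium strategy. There is no pooling or babbling equilibrium to exclude.
- **Review can be arbitrarily rare.** Any $\chi<1$ works, so the largest guarantee equals $\overline V$.
- **The review is detail-free.** Its menu depends only on the utility functions.

The menu makes the principal's gain in a review equal to the agent's loss from not having told the truth. The agent can always make this loss zero. The principal can make it positive unless reports have the same joint distribution with her signal as states do. Only the truth has that distribution.

If the signal's distribution were known in advance, it could be exploited by standard methods. The point here is that one finite mechanism works for all such signals at once, including those arbitrarily close to pure noise. Theorem 2 carries this uniformity to many agents. Under a similar independence condition, a single mechanism implements a rule, up to a chosen tolerance, whenever the rule is incentive compatible and measurable in the sense of Abreu and Matsushima (1992b). These conditions are necessary even for a designer who knows the prior and the signal.

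In the language of automation, the algorithm makes almost all decisions, and the human keeps the reports honest. She need not be accurate. She must know something that the agent cannot predict, and she must not see his report.

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4 and 5 give an example and benchmarks. Section 6 states the main results, Section 7 discusses their limits, and Section 8 contains the proofs.

## 2 Literature

The worst-case question and the idea of rare human intervention come from Iakovlev (2026), who builds on Crawford and Sobel (1982) and Lipnowski and Ravid (2020). I use none of his results. Arieli, Gradwohl and Smorodinsky (2023) ask which cheap-talk equilibria survive an infinitesimal private signal of the receiver. I design a game in which such a signal destroys every untruthful equilibrium. Olszewski (2004) obtains uniqueness with a privately informed receiver when the sender cares enough about appearing honest. My agent has no such concern.

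The closest results are in implementation theory. Abreu and Matsushima (1992a, b) introduced measurability and the device of dividing a decision into many small rounds, and I use both. Their incomplete-information mechanism is built from the type space; see also Serrano and Vohra (2010). For one known signal, a result like Theorem 1 is therefore what their theory predicts. Bergemann and Morris (2009) require implementation on all type spaces, which calls for ex post incentive compatibility and a stronger measurability condition. Theorem 2 instead asks one mechanism to succeed wherever success is possible, within the class of Section 3. Whitmeyer (2026) obtains a unique truthful equilibrium from zero-sum side payments that discipline report frequencies. He assumes unrestricted transfers, a known prior, independent private values and types with distinct preferences. Baliga, Corchón and Sjöström (1997) and Baliga and Sjöström (1999) make the planner a player when agents have complete information.

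Several other ingredients have precedents. Crémer and McLean (1988) and Riordan and Sappington (1988) screen with a correlated signal of known distribution. Jackson and Sonnenschein (2007) constrain report frequencies across many decisions, whereas I use one decision. An adversary who enforces a distribution appears in Goodfellow et al. (2014), and one who is paid a regret appears in Dennis et al. (2020). Kong and Schoenebeck (2019) base elicitation on the data-processing inequality, to which Lemma 2 is related. In work on oversight, Bergemann, Koh and Morris (2026) let a monitor choose from a menu of reward schedules, and Hörner and Onuchic (2026) study the best equilibrium for a privately informed judge.

## 3 The Model

An agent (he) observes a state $\theta$ from a finite set $\Theta$ with $n\ge2$ elements. The prior $\rho$ has full support. The action space $\mathcal A$ is a compact metric space. The agent and the principal (she) have continuous utilities $u_A,u_P:\mathcal A\times\Theta\to[0,1]$, extended to lotteries by expectation. The agent has *transparent motives* if $u_A$ does not depend on $\theta$. I assume this only where stated.

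The principal privately observes a signal $s$ from a finite set $S$. In state $\theta$ it has a full-support distribution $P_\theta$. The signal is *separating* if the $P_\theta$ are pairwise distinct, and *null* if they all coincide.

**Mechanisms.** A mechanism $Q$ has a finite message set $\mathcal M$, a committed plan $\pi:\mathcal M\to\Delta(\mathcal A)$, a commitment level $\chi\in[0,1]$, and a *review*. A review is a finite set $R$ with a map $g:\mathcal M\times R\to\Delta(\mathcal A)$. The agent chooses $m$ knowing $\theta$. Simultaneously, the principal chooses $r\in R$ knowing $s$. The action is drawn from
$$\chi\,\pi(m)+(1-\chi)\,g(m,r).$$
Messages are costless, and the state is never verified. Since $\chi$ may be zero and $r$ may be a contingent plan, this class contains every finite game form between the two players.

**Equilibrium.** An equilibrium is any Bayesian Nash equilibrium, pure or mixed. The set $\mathcal E(Q,P)$ of equilibria is nonempty because the game is finite. Write $V(Q,P,E)$ for the principal's payoff in equilibrium $E$.

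**Worst-case implementation.** The players know $(\rho,P)$ when they play, but the mechanism is fixed before $P$ is known. The largest guarantee is
$$V^\star=\sup_Q\ \inf_{P\text{ separating}}\ \inf_{E\in\mathcal E(Q,P)}V(Q,P,E).$$

Adding a constant to a utility function changes nothing, so I regard functions on $\mathcal A$ as vectors modulo constants. Let $v_\theta$ be the vector $u_A(\cdot,\theta)$. Let $L_A$ be the span of the $v_\theta$, and $L_P$ the span of the vectors $u_P(\cdot,\theta)$.

**Assumption 1 (Genericity).** The vectors $u_P(\cdot,\theta)$, $\theta\in\Theta$, are linearly independent, $L_P\cap L_A=\{0\}$, and no $v_\theta$ is zero.

Suppose $\mathcal A$ is infinite, as in Iakovlev's model, and no type of the agent is totally indifferent. Then the assumption holds for an open and dense set of $u_P$, because the continuous functions on $\mathcal A$ form an infinite-dimensional space.

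## 4 Illustrative example

There are two states, $h$ and $l$, and four actions. Payoffs, before rescaling to $[0,1]$, are:

| action | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| agent | 0 | 1 | 2 | 3 |
| principal in state $h$ | 2 | 0 | 1 | 2 |
| principal in state $l$ | 1 | 2 | 2 | 0 |

The committed plan answers report $h$ with an even lottery over actions 0 and 3. It answers report $l$ with an even lottery over 1 and 2. Truthful reports give the principal her first-best payoff of 2. But both reports give the agent $3/2$, so he may babble.

Now add a review in which the principal blindly chooses to be harsh or lenient:

| | harsh | lenient |
|---|---|---|
| report $h$ | action 0 | action 3 |
| report $l$ | action 1 | action 2 |

Let $\lambda_\theta$ be the probability that type $\theta$ lies. After signal $s$, the principal's gain from being harsh is proportional to
$$\Delta(s)=\lambda_l\,\rho_lP_l(s)-\lambda_h\,\rho_hP_h(s).$$
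Let $b(s)$ be the probability of leniency minus the probability of harshness. Relative to truth-telling, the agent's ex ante gain in a review is $\sum_s b(s)\Delta(s)$. When the principal best-responds, this gain equals $-\sum_s|\Delta(s)|$.

The gain cannot be negative in equilibrium, so $\Delta(s)=0$ for every $s$. Summing over $s$ gives $\lambda_l\rho_l=\lambda_h\rho_h$. If this number were positive, we would have $P_l=P_h$. Hence, for every separating signal and every $\chi<1$, the agent never lies and the principal gets 2.

## 5 Benchmarks

The no-communication payoff is $V_B=\max_a\sum_\theta\rho_\theta u_P(a,\theta)$. A rule $f:\Theta\to\Delta(\mathcal A)$ is *incentive compatible* if $u_A(f(\theta),\theta)\ge u_A(f(k),\theta)$ for all $\theta,k$. The full-commitment payoff $\overline V$ is the maximum of $\sum_\theta\rho_\theta u_P(f(\theta),\theta)$ over such rules.

The first result concerns Iakovlev's information structure, in which the principal has no signal.

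**Proposition 1.** *Suppose motives are transparent and the signal is null.*

*(a) Every mechanism has a babbling equilibrium, which gives the principal at most $V_B$.*

*(b) Under Assumption 1, every incentive-compatible $f$ and every $\chi<1$ admit a review such that the mechanism with committed plan $f$ has exactly two equilibrium reporting strategies: truth-telling, and pooling on one fixed message.*

By (b), if perfect pooling is discarded as in Iakovlev (2026), blind review already guarantees $\overline V$ in the limit. But the construction merely turns every bad equilibrium into the one that is discarded. From here on I discard nothing.

## 6 Worst-case implementation

### 6.1 Automation and open review fail

A signal does not help by itself. Take $S=\{0,1\}$. In an *open* mechanism, the principal reads the message $m$ and then chooses from a finite menu of lotteries. The menu may depend on $m$, and even on $s$, as if the signal were verifiable. Singleton menus describe full automation.

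**Proposition 2.** *Suppose motives are transparent. For every open mechanism and every $\epsilon>0$, some separating binary signal admits a pooling perfect Bayesian equilibrium that gives the principal at most $V_B+\epsilon$. The same holds for Iakovlev's mechanisms, in which the uncommitted principal reads the message and may take any action.*

### 6.2 Characterization

**Theorem 1 (Blind Review Principle).** *Suppose Assumption 1 holds. There is a review $(R,g)$ with $\mathcal M=\Theta$, depending only on $u_A$ and $u_P$, with the following property. For every incentive-compatible committed plan $f$, every $\chi<1$, every full-support prior and every separating signal, truth-telling is the agent's unique equilibrium strategy. Consequently,*
$$V^\star=\overline V.$$

The proof gives more. Under an arbitrary signal, type $\theta$ reports $k$ only if the two types have the same preferences over lotteries and $P_\theta=P_k$.

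### 6.3 Proof sketch

Take transparent motives. In a review, the principal assigns to each possible report $k$ a small bonus or penalty $r(k)=\pm c$. The agent receives $r(m)$, and the principal receives $r(\theta)-r(m)$. Her reward depends on the true state, which nobody observes. Assumption 1 makes this possible, because a suitable lottery can give her any small vector of state-dependent payoffs while holding the agent's payoff fixed.

Her best attainable reward is
$$c\sum_{k,s}\big|\Pr(\theta=k,s)-\Pr(m=k,s)\big|.$$
This is also what the agent would gain in a review by switching to the truth, so it is zero in equilibrium. Thus $(m,s)$ is distributed like $(\theta,s)$, although $m$ is a garbling of $\theta$. By strict convexity, such a garbling cannot confuse states that have different signal distributions.

### 6.4 Many agents

Now let agents $i=1,\dots,N$ have types in finite sets $\Theta_i$, and let $\Theta=\prod_i\Theta_i$. The full-support prior may be correlated, and the utilities $u_i(a,\theta)$ may depend on all types. The signal is as before. Each agent has a finite message set, and $\pi$ and $g$ depend on the message profile.

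Let $v_{i,\theta}$ be the vector $u_i(\cdot,\theta)$, and let $L_i$ be the span of these vectors.

**Assumption 2.** The vectors $u_P(\cdot,\theta)$, $\theta\in\Theta$, are linearly independent, and the sum $L_P+L_1+\dots+L_N$ is direct. For each $i$ and $\theta_i$, no convex combination of the vectors $v_{i,(\theta_i,\theta_{-i})}$, $\theta_{-i}\in\Theta_{-i}$, is zero.

For $N=1$ this is Assumption 1. It is generic when $\mathcal A$ is infinite. It does exclude, for example, two agents with identical preferences.

A rule $f$ is now incentive compatible if, for all $i$, $\theta_i$ and $k\in\Theta_i$,
$$\mathbb E[u_i(f(\theta),\theta)\mid\theta_i]\ge\mathbb E[u_i(f(k,\theta_{-i}),\theta)\mid\theta_i].$$

To define measurability, take a profile $\Pi=(\Pi_i)$ of partitions of the type sets. Write $\Pi_{-i}$ for the product partition of $\Theta_{-i}$, and put
$$\Psi^\Pi_{\theta_i}=\Big(\mathbb E\big[v_{i,\theta}\,\mathbf 1\{\theta_{-i}\in C,\ s=s'\}\mid\theta_i\big]\Big)_{C\in\Pi_{-i},\ s'\in S}.$$
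This vector describes the type's preferences over lotteries that depend on the others' cells and on the signal.

Let $\Pi^0$ consist of the trivial partitions. Two types share a cell of $\Pi_i^{t}$ if their vectors $\Psi^{\Pi^{t-1}}$ are positive multiples of each other. Proportionality survives the summing of coordinates, so by induction each profile refines the previous one. The sequence therefore reaches a fixed point $\Pi^*$ within $H=\sum_i|\Theta_i|$ steps.

A rule is *measurable* if it is constant on each product of cells of $\Pi^*$. This is the condition of Abreu and Matsushima (1992b), with the signal treated as observable.

Finally, a mechanism *$\epsilon$-implements* $f$ if, in every equilibrium and at every $(\theta,s)$, the distribution of the action is within $\epsilon$ of $f(\theta)$ in total variation.

**Theorem 2 (One mechanism for all information structures).** *Suppose Assumption 2 holds. For every rule $f$ and every $\chi\in(0,1)$ there is a finite mechanism $Q(f,\chi)$ with commitment level $\chi$, built from $f$, $\chi$ and the utility functions alone. For every full-support prior and every signal, the following are equivalent:*

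1. *$f$ is incentive compatible and measurable.*
2. *For every $\chi$, in every equilibrium of $Q(f,\chi)$, the committed plan selects $f(\theta)$ with probability one.*
3. *For every $\epsilon>0$, some finite mechanism, which may be tailored to the prior and the signal, $\epsilon$-implements $f$.*

Thus knowing the information structure does not enlarge what a designer can virtually implement. The signal may be null in this theorem.

**Corollary.** *Suppose Assumption 2 holds and values are private. Suppose that, for each agent, the distribution of $s$ conditional on his type is different for each type. Then every incentive-compatible $f$ is $(1-\chi)$-implemented by $Q(f,\chi)$.*

Indeed, $\Psi^{\Pi^0}_{\theta_i}=(\Pr(s\mid\theta_i)\,u_i(\cdot,\theta_i))_s$. No two of these vectors are proportional, so every rule is measurable.

### 6.5 How much review is needed?

Return to one agent with transparent motives. Let $\tau$ and $\bar\tau$ be the smallest and largest total-variation distances between $P_\theta$ and $P_{\theta'}$, over $\theta\ne\theta'$.

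A *$\delta$-equilibrium* is a finitely supported distribution over strategy pairs, drawn independently of $(\theta,s)$, such that neither player gains more than $\delta$ ex ante by switching to a fixed strategy. This covers the time-averaged play of learners with average regret at most $\delta$. It also covers exact equilibria when the designer misjudges utilities by at most $\delta/2$.

**Proposition 3.** *Suppose motives are transparent.*

*(a) Under Assumption 1 and a separating signal, every $\delta$-equilibrium of the mechanism in Theorem 1 satisfies*
$$\Pr(m\ne\theta)\le\frac{K\delta}{(1-\chi)\,\tau},$$
*where $K$ depends only on $n$ and the utility functions.*

*(b) Every mechanism with commitment level $\chi$ has a babbling $\delta$-equilibrium with $\delta=(1-\chi)\bar\tau$.*

The relevant resource is the review rate times the strength of the signal. When $\tau$ and $\bar\tau$ are comparable, as they are with two states, blind review tolerates the largest possible order of error.

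## 7 Discussion

The results support the view that algorithms and human reviewers are complements, and they identify a useful form of human discretion. In the example, a reviewer who reads the report can be harsh toward each report separately. A blind reviewer can be harsh toward $h$ only by making $l$ the more attractive report. This constraint drives the agent away from any report that he overuses.

Three limits should be kept in mind.

First, the principal must be able to commit to the menu and to not reading the report. This is more commitment than Iakovlev assumes. In addition, $\overline V$ is in general approached rather than attained.

Second, the signal must be private. If an agent with transparent motives sees it, Proposition 1(a) applies after each realization. I have also assumed that agents learn nothing about the signal beyond what their types convey.

Third, the independence condition cannot simply be dropped. Suppose motives are transparent and $\sum_\theta\xi_\theta u_P(\cdot,\theta)$ is constant, where the ratios $\xi_\theta/\rho_\theta$ are distinct. For small $\epsilon>0$, the binary signal
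$$P_\theta(\pm)=\tfrac12\left(1\pm\epsilon\,\xi_\theta/\rho_\theta\right)$$
is separating. Yet neither realization changes the principal's preferences over lotteries. The babbling equilibrium constructed for Proposition 1(a) therefore survives in every mechanism. Iakovlev's audit example is of this kind.

## 8 Proofs

For a vector space $L$, let $L^*$ be its dual, and write $b[v]$ for the value of $b\in L^*$ at $v\in L$.

### 8.1 Two lemmas

**Lemma 1 (Lotteries).** *Let $L_0,\dots,L_N$ be finite-dimensional spaces of continuous functions modulo constants, whose sum is direct. There are a lottery $\bar a$ and a ball $U$ around zero in $\prod_iL_i^*$ with the following property. For each $\ell\in U$, some lottery $\Lambda(\ell)$ satisfies*
$$v(\Lambda(\ell))-v(\bar a)=\ell_i[v]\qquad\text{for all } i \text{ and all } v\in L_i.$$

*Proof.* Choose functions $w_1,\dots,w_d$ that together form bases of the $L_i$. The image of $\Delta(\mathcal A)$ under $(w_1,\dots,w_d)$ is convex. It lies in no hyperplane, since no nontrivial combination of the $w_j$ is constant. It therefore has an interior point. Let $\bar a$ map to that point. Every small displacement from it is realized by a lottery. ∎

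**Lemma 2 (Regret).** *Let $L$ be finite-dimensional, and let $B\subset L^*$ be a finite spanning set with $B=-B$. Consider finitely supported random variables: a type $\omega$ with full support on $T$, a report $\hat\omega\in T$, an observable $y\in Y$, and a vector $v\in L$. Suppose $\hat\omega$ is independent of $(y,v)$ given $\omega$. Suppose also that each*
$$\psi_k=\big(\mathbb E[v\,\mathbf 1\{y=y'\}\mid\omega=k]\big)_{y'\in Y}\in L^Y,\qquad k\in T,$$
*is nonzero. For $r:T\times Y\to B$, define*
$$G(r)=\mathbb E\big[r(\omega,y)[v]-r(\hat\omega,y)[v]\big].$$
*If $\max_rG(r)\le0$, then type $j$ reports $k$ with positive probability only if $\psi_j$ is a positive multiple of $\psi_k$.*

*Proof.* Put $q_j=\Pr(\omega=j)$ and $q_{jk}=\Pr(\omega=j,\hat\omega=k)$. By conditional independence,
$$G(r)=\sum_{k,y}r(k,y)[D_k(y)],\qquad D_k=q_k\psi_k-\sum_jq_{jk}\psi_j.$$
Hence $\max_rG(r)=\sum_{k,y}\max_{b\in B}b[D_k(y)]$. Since $B$ is symmetric and spans $L^*$, this is positive unless every $D_k$ is zero. So every $D_k$ is zero.

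Give $L^Y$ a Euclidean norm. Then
$$\sum_kq_k\|\psi_k\|=\sum_k\Big\|\sum_jq_{jk}\psi_j\Big\|\le\sum_{j,k}q_{jk}\|\psi_j\|=\sum_jq_j\|\psi_j\|.$$
The two ends are equal, so the triangle inequality is an equality for each $k$. In a Euclidean norm, this forces every nonzero summand $q_{jk}\psi_j$ to be a positive multiple of the sum $q_k\psi_k$. ∎

### 8.2 Proof of Theorem 1

*The review.* Let $B$ consist of a basis of $L_A^*$ and its negatives. Let $R$ be the set of functions $r:\Theta\to B$.

The vectors $u_P(\cdot,\theta)$ are a basis of $L_P$, so a functional on $L_P$ can take any prescribed values on them. Apply Lemma 1 to $L_P$ and $L_A$, scaling $B$ down as needed. We obtain lotteries $g(m,r)$ such that, for every $\theta$,
$$u_A(g(m,r),\theta)=u_A(\bar a,\theta)+r(m)[v_\theta],$$
$$u_P(g(m,r),\theta)=u_P(\bar a,\theta)+r(\theta)[v_\theta]-r(m)[v_\theta].$$
Only the utility functions enter this construction.

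*Uniqueness.* Fix an equilibrium, and let
$$G=\mathbb E\big[r(\theta)[v_\theta]-r(m)[v_\theta]\big].$$
Suppose the agent switches to truth-telling. His payoff from the committed plan does not fall, because $f$ is incentive compatible. His payoff from the review rises by $(1-\chi)G$. Therefore $G\le0$.

The principal's strategy affects her payoff only through the term $(1-\chi)G$. Her pure strategies are all the functions $\Theta\times S\to B$. Thus $G$ equals the maximum in Lemma 2, with $\omega=\theta$, $\hat\omega=m$, $y=s$ and $v=v_\theta$. Here $\psi_\theta=(P_\theta(s)v_\theta)_s\ne0$.

If type $\theta$ reports $k$ with positive probability, the lemma gives $\lambda>0$ such that
$$P_\theta(s)v_\theta=\lambda P_k(s)v_k\qquad\text{for all } s.$$
Summing over $s$ gives $v_\theta=\lambda v_k$, and hence $P_\theta=P_k$. For a separating signal this means $k=\theta$. An equilibrium exists, so truth-telling is the unique equilibrium strategy.

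*The guarantee.* Take $f$ optimal. Utilities are nonnegative, so every equilibrium gives the principal at least $\chi\overline V$. Letting $\chi\to1$ yields $V^\star\ge\overline V$.

Conversely, fix any mechanism and a sequence of separating binary signals that converges to a null signal. Along a subsequence, equilibria converge to an equilibrium under the null signal. The outcome of that equilibrium, averaged over $s$, is an incentive-compatible rule. The limiting payoff is therefore at most $\overline V$, and $V^\star\le\overline V$. ∎

### 8.3 Proof of Theorem 2

**The mechanism.** Each agent simultaneously submits $H+J$ reports of his type, $m_i=(m_i^1,\dots,m_i^{H+J})$. The integer $J$ is chosen below. Call rounds $t\le H$ *preliminary* and rounds $t>H$ *decisive*. The committed plan is
$$\pi(m)=\frac1J\sum_{t>H}f(m^t).$$

Each agent $i$ has a *reference* $x_i^t\in\Theta_{-i}$ in each round:

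- for $t=1$, it is a fixed profile;
- for $2\le t\le H$, it is $m_{-i}^{t-1}$;
- for $t>H$, it is $m_{-i}^H$.

Let $B_i$ consist of a basis of $L_i^*$ and its negatives. The principal chooses a *test* $r_i^t:\Theta_i\times\Theta_{-i}\to B_i$ for every $i$ and $t$.

Let $t_i$ be the first decisive round in which the functions $f(\cdot,m_{-i}^t)$ and $f(\cdot,m_{-i}^H)$ on $\Theta_i$ differ. Put $t_i=\infty$ if there is no such round. Define the *correction* $\kappa_i\in L_i^*$ by
$$\kappa_i[v]=v\big(f(m_i^{t_i},m_{-i}^H)\big)-v\big(f(m^{t_i})\big),$$
with $\kappa_i=0$ if $t_i=\infty$. Both $x_i^t$ and $t_i$ depend only on the other agents' messages.

The review lottery is $\Lambda(\ell_P,\ell_1,\dots,\ell_N)$, where
$$\ell_i=\sum_tr_i^t(m_i^t,x_i^t)+\frac{\chi}{(1-\chi)J}\,\kappa_i,$$
$$\ell_P[u_P(\cdot,\theta)]=\sum_{i,t}\big(r_i^t(\theta_i,x_i^t)-r_i^t(m_i^t,x_i^t)\big)[v_{i,\theta}]\qquad\text{for every }\theta.$$
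The corrections lie in a bounded set that does not depend on $J$. First choose $J$ so large that their contribution lies in $U/2$. Then scale the $B_i$ so that the tests' contribution also lies in $U/2$. Lemma 1 now supplies the lotteries. Neither the prior nor the signal has been used.

Agent $i$'s payoff is $(1-\chi)u_i(\bar a,\theta)$ plus
$$\frac\chi J\Big(\sum_{t>H}u_i(f(m^t),\theta)+\kappa_i[v_{i,\theta}]\Big)+(1-\chi)\sum_tr_i^t(m_i^t,x_i^t)[v_{i,\theta}].\tag{1}$$

**Proof that 1 implies 2.** Fix an equilibrium. Let $G_i^t$ be the expected value of the $(i,t)$ term in $\ell_P[u_P(\cdot,\theta)]$.

*Step 1: what a test reveals.* Suppose $G_i^t\le0$. Suppose also that $x_i^t$ lies almost surely in the $\Pi_{-i}^h$-cell of $\theta_{-i}$. I claim that $m_i^t$ lies almost surely in the $\Pi_i^{h+1}$-cell of $\theta_i$.

The principal's payoff is additively separable across tests, so she maximizes each $G_i^t$. Apply Lemma 2 with
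$$\omega=\theta_i,\qquad \hat\omega=m_i^t,\qquad y=(x_i^t,s),\qquad v=v_{i,\theta}.$$
Conditional independence holds because players randomize independently and agent $i$ observes only $\theta_i$. The coordinates of $\psi_{\theta_i}$ sum to $\mathbb E[v_{i,\theta}\mid\theta_i]$, which is nonzero by Assumption 2.

The lemma shows that $\theta_i$ reports $k$ only if $\psi_{\theta_i}$ is a positive multiple of $\psi_k$. For each signal realization, sum the coordinates of $\psi$ over the references in each cell of $\Pi_{-i}^h$. The result is $\Psi^{\Pi^h}$. Hence $\theta_i$ and $k$ share a cell of $\Pi_i^{h+1}$, as claimed.

*Step 2: preliminary rounds.* For $t\le H$, the report $m_i^t$ enters (1) only through the test $r_i^t$. Replacing this one report by the truth changes agent $i$'s expected payoff by $(1-\chi)G_i^t$. Therefore $G_i^t\le0$.

Step 1 applies to round 1 with $h=0$. By induction, every round-$t$ report lies almost surely in the true cell of $\Pi^t$. In particular, round-$H$ reports lie in the true cells of $\Pi^*$. Measurability then gives, almost surely,
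$$f(\cdot,m_{-i}^H)=f(\cdot,\theta_{-i}).\tag{2}$$

*Step 3: decisive rounds.* Fix $t>H$. Suppose all reports in earlier decisive rounds lie almost surely in the true cells of $\Pi^*$. By measurability and (2), $t_i\ge t$ almost surely for every $i$.

Consider the terms in the bracket of (1) that involve $m_i^t$.

- If $t_i=t$, the round's payoff and the correction add up to $u_i(f(m_i^t,m_{-i}^H),\theta)$.
- If $t_i>t$, the correction does not involve $m_i^t$. The round's payoff equals that same expression, by the definition of $t_i$.

By (2), these terms equal $u_i(f(m_i^t,\theta_{-i}),\theta)$ in both cases, whatever agent $i$ reports.

Now replace $m_i^t$ alone by the truth. Incentive compatibility implies that the expectation of these terms does not fall. The test term rises by $(1-\chi)G_i^t$. Hence $G_i^t\le0$. Step 1 with $h=H$ shows that $m_i^t$ lies almost surely in the true cell of $\Pi^*$.

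By induction this holds in every decisive round. Measurability gives $\pi(m)=f(\theta)$ almost surely.

**Proof that 2 implies 3.** Every $(\theta,s)$ has positive probability. Hence $Q(f,\chi)$ $(1-\chi)$-implements $f$.

**Proof that 3 implies 1.** This is the argument of Abreu and Matsushima (1992b). Take a mechanism that $\epsilon$-implements $f$. Each type can copy another type's equilibrium strategy, so the incentive constraints for $f$ hold up to $2\epsilon$.

Next, restrict the agents to strategies that are constant on the cells of $\Pi^*$, and leave the principal unrestricted. Against such strategies, type $\theta_i$'s payoff difference between two messages is a linear function of $\Psi^{\Pi^*}_{\theta_i}$. The function is the same for all his types. Types in one cell therefore have the same best responses.

Kakutani's theorem gives a fixed point of the best-response correspondence on the restricted strategies. This fixed point is an equilibrium of the unrestricted game. Its outcomes at $(\theta,s)$ and $(\theta',s)$ coincide whenever $\theta$ and $\theta'$ lie in the same product of cells. So $f(\theta)$ and $f(\theta')$ are within $2\epsilon$. Letting $\epsilon\to0$ gives both conditions. ∎

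### 8.4 Proof of Proposition 1

(a) Take a Nash equilibrium of the game in which neither player observes anything. Observing $\theta$ does not change the agent's payoff from any message, and the null signal does not change the principal's beliefs. The profile therefore remains an equilibrium. Its action is independent of the state, so it yields at most $V_B$.

(b) Let $\mathcal M=\Theta$, fix a state $\theta^0$, and let $R=\{\text{pass},\text{alarm}\}$. A pass yields $\bar a$. By Lemma 1, for small $c>0$ an alarm can be made to add $c\,\mathbf 1\{m=\theta^0\}$ to the agent's payoff and $c\,\mathbf 1\{m\ne\theta\}$ to the principal's.

The committed plan leaves the agent indifferent among reports. If he lies with positive probability, the principal strictly prefers the alarm, and then every type strictly prefers to report $\theta^0$. Conversely, truth-telling with a pass and pooling on $\theta^0$ with an alarm are both equilibria. ∎

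### 8.5 Proof of Proposition 2

Choose distinct numbers $d_\theta$ with $\sum_\theta\rho_\theta d_\theta=0$. Let $P_\theta(1)=e+\eta d_\theta$, where $e\in(0,1)$ and $\eta>0$ is small. Let the principal's beliefs ignore the message. Her posteriors after signals 1 and 0 are, respectively,
$$\rho_\theta\Big(1+\frac{\eta d_\theta}{e}\Big)\qquad\text{and}\qquad\rho_\theta\Big(1-\frac{\eta d_\theta}{1-e}\Big).$$

From each menu, select a lottery that maximizes $\sum_\theta\rho_\theta u_P(\cdot,\theta)$. Break ties by maximizing $\sum_\theta\rho_\theta d_\theta u_P(\cdot,\theta)$ after signal 1, and by minimizing it after signal 0. These selections depend on neither $e$ nor $\eta$. The menus are finite, so for each $e$ the selections are best responses once $\eta$ is small.

Type $\theta$'s payoff from message $m$ is then $\alpha_m+\beta_mP_\theta(1)$, where $\alpha_m$ and $\beta_m$ are fixed. The upper envelope of these finitely many affine functions has finitely many kinks. Choose $e$ away from the kinks. For small $\eta$, one message is optimal for every type, and pooling on it is an equilibrium. The principal gets at most the value of her signal alone, which tends to $V_B$ as $\eta\to0$.

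In Iakovlev's mechanisms, let the uncommitted principal take an action that is optimal given $s$, the same after every message. Pooling on a message with the highest committed payoff is then an equilibrium, and the same bound applies. ∎

### 8.6 Proof of Proposition 3

(a) With transparent motives, $B=\{b,-b\}$ with $b[u_A]=c>0$. Put
$$d(k,s)=\Pr(\theta=k,s)-\Pr(m=k,s).$$
The agent's deviation to the truth gives $(1-\chi)G\le\delta$. The principal's best fixed deviation gives $(1-\chi)(c\|d\|_1-G)\le\delta$. Adding the two,
$$\|d\|_1\le\frac{2\delta}{c(1-\chi)}.\tag{3}$$

For each unordered pair $j=\{\theta,\theta'\}$, choose an event $E_j\subset S$ that attains the total-variation distance between $P_\theta$ and $P_{\theta'}$. Let $z_j$ be the midpoint of $P_\theta(E_j)$ and $P_{\theta'}(E_j)$. Define
$$\varphi(k,s)=\sum_j\mathbf 1\{P_k(E_j)>z_j\}\,\big(\mathbf 1\{s\in E_j\}-z_j\big).$$
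Then $|\varphi|\le n(n-1)/2$.

Under $P_\theta$, each pair $j$ contributes a nonnegative amount to the expectation of $\varphi(\theta,s)-\varphi(k,s)$. If $k\ne\theta$, the pair $\{\theta,k\}$ contributes at least $\tau/2$. Since $m$ and $s$ are independent given $\theta$,
$$\frac\tau2\Pr(m\ne\theta)\le\sum_{k,s}\varphi(k,s)\,d(k,s)\le\frac{n(n-1)}2\,\|d\|_1.$$
Together with (3), this proves the claim with $K=2n(n-1)/c$.

(b) Take an equilibrium of the game in which the principal sees $s$ but the agent does not see $\theta$. For each message, type $\theta$'s payoff differs from the ex ante payoff by at most $(1-\chi)\bar\tau$. Observing $\theta$ therefore lets the agent gain at most that amount ex ante. The principal is already best-responding. ∎

## References

Abreu, D., and H. Matsushima (1992a). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60.

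Abreu, D., and H. Matsushima (1992b). Virtual implementation in iteratively undominated strategies: Incomplete information. Working paper.

Arieli, I., R. Gradwohl, and R. Smorodinsky (2023). Informationally robust cheap-talk. arXiv:2302.00281.

Baliga, S., L. Corchón, and T. Sjöström (1997). The theory of implementation when the planner is a player. *Journal of Economic Theory* 77.

Baliga, S., and T. Sjöström (1999). Interactive implementation. *Games and Economic Behavior* 27.

Bergemann, D., A. Koh, and S. Morris (2026). Mechanism design for alignment and control. arXiv:2609.01595.

Bergemann, D., and S. Morris (2009). Robust virtual implementation. *Theoretical Economics* 4.

Crawford, V., and J. Sobel (1982). Strategic information transmission. *Econometrica* 50.

Crémer, J., and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

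Dennis, M., et al. (2020). Emergent complexity and zero-shot transfer via unsupervised environment design. *NeurIPS*.

Goodfellow, I., et al. (2014). Generative adversarial nets. *NeurIPS*.

Hörner, J., and P. Onuchic (2026). Separating the wheat from the chaff. arXiv:2601.00653.

Iakovlev, A. (2026). Adversarial elicitation. arXiv:2602.13645.

Jackson, M., and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75.

Kong, Y., and G. Schoenebeck (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation* 7.

Lipnowski, E., and D. Ravid (2020). Cheap talk with transparent motives. *Econometrica* 88.

Olszewski, W. (2004). Informal communication. *Journal of Economic Theory* 117.

Riordan, M., and D. Sappington (1988). Optimal contracts with public ex post information. *Journal of Economic Theory* 45.

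Serrano, R., and R. Vohra (2010). Multiplicity of mixed equilibria in mechanisms: A unified approach to exact and approximate implementation. *Journal of Mathematical Economics* 46.

Whitmeyer, M. (2026). Principal revelations of the revelation principle. arXiv:2611.30612.
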